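# A SHORT PROOF OF THE SAME GROWTH OF FB AND NR FUNCTIONS FOR THE LORENTZ CONE IN REAL HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

□ *We give a short, self-contained proof of a theorem of Miao and Chen: for the Lorentz cone in a real Hilbert space, the norm of the Fischer–Burmeister function lies between $2-\sqrt2$ and $2+\sqrt2$ times the norm of the natural residual. The idea is to add the Fischer–Burmeister vector to both arguments. This moves them into the cone, where the natural residual is bounded by an inner product. The proof needs only elementary norm identities and the defining inequality of the metric projection.*

**Keywords** FB-function; Hilbert space; Lorentz cone; Metric projection; NR-function.

**AMS Subject Classification** 90C33; 46C05.

## 1. MOTIVATION AND INTRODUCTION

Let $\Omega$ be the Lorentz cone in a real Hilbert space $\mathcal H$. Given $F:\mathcal H\to\mathcal H$, the associated complementarity problem asks for a point $z$ with
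$$
z\in\Omega,\qquad F(z)\in\Omega,\qquad \langle z,F(z)\rangle=0 .
$$
It is commonly rewritten as an equation $\phi(z,F(z))=0$; see [2] for a general account. Two standard choices of $\phi$ are the Fischer–Burmeister (FB) function and the natural residual (NR) function,
$$
\phi_{\rm FB}(z,w):=(z^2+w^2)^{1/2}-(z+w),\qquad \phi_{\rm NR}(z,w):=z-(z-w)_+ ,
$$
whose notation is explained in Section 2. Error bounds pass from either function to the other by means of the inequality
$$
(2-\sqrt2)\,\|\phi_{\rm NR}(z,w)\|\le\|\phi_{\rm FB}(z,w)\|\le(2+\sqrt2)\,\|\phi_{\rm NR}(z,w)\|. \tag{1}
$$

The scalar case of (1) is due to Tseng [7]. Bi, Pan, and Chen [1] proved it for symmetric cones in Euclidean Jordan algebras. Adapting their argument, Miao and Chen [6, Theorem 3.1] proved it for the Lorentz cone in Hilbert space, and this is the theorem that we reprove.

The argument of [1, 6] is the simplest earlier one known to us. As given in [6], it first develops the Jordan absolute value and uses the formula for the projection to write $\phi_{\rm NR}=\frac12(z+w-|z-w|)$. It then proves, with spectral vectors, that the square root is monotone for the cone order. From this it derives the concavity-type inequality $|z-w|+z+w\preceq2(z^2+w^2)^{1/2}$, which is finally inserted into an expansion of norms.

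Our proof rests on one observation. Put $c=(z^2+w^2)^{1/2}$. Adding $\phi_{\rm FB}(z,w)$ to both $z$ and $w$ produces the pair
$$
(c-w,\;c-z).
$$
Both entries lie in $\Omega$, their inner product is $\frac12\|\phi_{\rm FB}\|^2$, and their natural residual is $\phi_{\rm FB}+\phi_{\rm NR}$. For a pair in the cone, the squared norm of the natural residual is at most the inner product, and (1) follows at once. We need no absolute value, no spectral decomposition, no formula for the projection, and neither monotonicity nor concavity of the square root.

The individual ingredients are known, although we prove them all below. The inclusion $c-z\in\Omega$ is a special case of an order property found in [4] and, for Hilbert space, in [6, Lemma 2.2(f)]. Our choice of direction in its proof is a coordinate version of the test vector in [6, Lemma 3.2(a)]. The bound for pairs in the cone is the usual projection estimate from the theory of gap functions; compare [3]. The inner product identity is the vector form of the classical relation $(c-a-b)^2=2(c-a)(c-b)$ for the sides of a right triangle. Our contribution is the shift that links these facts and yields (1).

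## 2. PRELIMINARIES

This section fixes the notation. Let $\mathcal H$ be a real Hilbert space, of finite or infinite dimension, and let $e\in\mathcal H$ be a unit vector. Whenever we write $z=x+\lambda e$, it is understood that $x\perp e$ and $\lambda\in\mathbb R$. The *Lorentz cone* is the closed convex cone
$$
\Omega:=\{x+\lambda e \mid \lambda\ge\|x\|\}.
$$
By the Cauchy–Schwarz inequality,
$$
\langle a,b\rangle\ge0\qquad\text{for all }a,b\in\Omega. \tag{2}
$$

The *Jordan square* of $z=x+\lambda e$ is
$$
z^2:=2\lambda x+\|z\|^2e, \tag{3}
$$
which lies in $\Omega$ because $2|\lambda|\|x\|\le\lambda^2+\|x\|^2$. For $v=h+\nu e\in\Omega$, the *square root* $v^{1/2}$ is the unique element $g+\gamma e$ of $\Omega$ whose square is $v$. It is determined by requiring that $\gamma\pm\|g\|=\sqrt{\nu\pm\|h\|}$ and that $g$ be a nonnegative multiple of $h$. We shall not need this formula.

Finally, $v_+$ denotes the metric projection of $v\in\mathcal H$ onto $\Omega$. As for any nonempty closed convex set, it satisfies $v_+\in\Omega$ and
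$$
\langle v-v_+,\,a-v_+\rangle\le0\qquad\text{for all }a\in\Omega. \tag{4}
$$

## 3. THE SAME GROWTH OF FB AND NR FUNCTIONS

Two lemmas precede the theorem. The first places the shifted pair in the cone, and the second bounds the natural residual there.

**Lemma 3.1.** *Let $z,w\in\mathcal H$ and $c=(z^2+w^2)^{1/2}$. Then $\|c\|^2=\|z\|^2+\|w\|^2$, and both $c-z$ and $c-w$ belong to $\Omega$.*

*Proof.* Write $z=x+\lambda e$, $w=y+\mu e$ and $c=g+\gamma e$. By (3), the equation $c^2=z^2+w^2$ says that
$$
\|c\|^2=\|z\|^2+\|w\|^2\qquad\text{and}\qquad \gamma g=\lambda x+\mu y .
$$
Hence, for every unit vector $u\in\mathcal H$, expanding the squares gives
$$
\|\gamma u-g\|^2=\|\lambda u-x\|^2+\|\mu u-y\|^2\ \ge\ \|\lambda u-x\|^2 .
$$
Choose $u$ so that $g-x=\|g-x\|\,u$; if $g=x$, any unit vector will do. Then $\gamma u-g$ and $\lambda u-x$ have the same component orthogonal to $u$. Cancelling it leaves
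$$
(\gamma-\langle g,u\rangle)^2\ge(\lambda-\langle x,u\rangle)^2 .
$$
Since $\gamma\ge\|g\|\ge\langle g,u\rangle$, it follows that $\gamma-\langle g,u\rangle\ge\lambda-\langle x,u\rangle$. This says $\gamma-\lambda\ge\|g-x\|$, that is, $c-z\in\Omega$. By symmetry, $c-w\in\Omega$. □

**Lemma 3.2.** *If $a,b\in\Omega$, then $\|\phi_{\rm NR}(a,b)\|^2\le\langle a,b\rangle$.*

*Proof.* Let $r=a-(a-b)_+$. With $v=a-b$, inequality (4) reads $\langle r-b,r\rangle\le0$. Together with (2), this gives
$$
\|r\|^2\le\langle b,r\rangle=\langle a,b\rangle-\langle b,(a-b)_+\rangle\le\langle a,b\rangle. \qquad\square
$$

**Theorem 3.1.** *Let $\Omega$ be the Lorentz cone in a real Hilbert space $\mathcal H$. For all $z,w\in\mathcal H$,*
$$
(2-\sqrt2)\,\|\phi_{\rm NR}(z,w)\|\le\|\phi_{\rm FB}(z,w)\|\le(2+\sqrt2)\,\|\phi_{\rm NR}(z,w)\| .
$$

*Proof.* Let $c=(z^2+w^2)^{1/2}$, $a=c-w$ and $b=c-z$. Write $\phi_{\rm FB}$ and $\phi_{\rm NR}$ for the values at $(z,w)$. Since $a-b=z-w$,
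$$
\phi_{\rm NR}(a,b)=c-w-(z-w)_+=\phi_{\rm FB}+\phi_{\rm NR}.
$$
Since $\|c\|^2=\|z\|^2+\|w\|^2$,
$$
2\langle a,b\rangle=\|c\|^2-2\langle c,z+w\rangle+\|z+w\|^2=\|\phi_{\rm FB}\|^2 .
$$
By Lemma 3.1 we have $a,b\in\Omega$, so Lemma 3.2 gives
$$
\|\phi_{\rm FB}+\phi_{\rm NR}\|\le\tfrac1{\sqrt2}\,\|\phi_{\rm FB}\|. \tag{5}
$$
The triangle inequality now yields
$$
\bigl(1-\tfrac1{\sqrt2}\bigr)\|\phi_{\rm FB}\|\le\|\phi_{\rm NR}\|\le\bigl(1+\tfrac1{\sqrt2}\bigr)\|\phi_{\rm FB}\| .
$$
This is the assertion, because $\bigl(1\pm\frac1{\sqrt2}\bigr)^{-1}=2\mp\sqrt2$. □

**Remark.** Both constants are attained. For $z=w=\pm e$ one has $\|\phi_{\rm NR}\|=1$ and $\|\phi_{\rm FB}\|=2\mp\sqrt2$. Moreover, (5) retains the full strength of the intermediate estimate [6, (7)], which in our notation is $\|\phi_{\rm FB}+2\phi_{\rm NR}\|\le\sqrt2\,\|\phi_{\rm NR}\|$. The two are equivalent by the identity $\|f+2n\|^2-2\|n\|^2=2\|f+n\|^2-\|f\|^2$.

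## 4. CONCLUDING REMARKS

We have derived (1) from a single projection estimate, applied after shifting both arguments by the FB vector. The Jordan square enters only through Lemma 3.1. The rest of the proof therefore applies verbatim to any closed convex cone $K$ in a real Hilbert space whose elements have pairwise nonnegative inner products. Namely, if
$$
c-z\in K,\qquad c-w\in K,\qquad \|c\|^2=\|z\|^2+\|w\|^2,
$$
then (1) and (5) hold with $c-z-w$ in place of $\phi_{\rm FB}$ and with the projection taken onto $K$.

For example, let $K$ be the cone of squares in a Euclidean Jordan algebra. There it is known that $c\in K$ and $c^2-z^2\in K$ imply $c-z\in K$; see [5]. Using this fact in place of the coordinate argument of Lemma 3.1, the same proof recovers the theorem of Bi, Pan, and Chen [1].
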